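\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\LN}{\mathrm{LN}}
\newcommand{\Wmin}{W_{\min}}
\newcommand{\Lcap}{L_{\mathrm{cap}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Counting with Deep Noisy Attention:\\
A Tight Tradeoff between Depth, Width and Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention can count by averaging, provided that the average is resolved to one part in the sequence length $L$. We determine how far a transformer of any depth can count when its attention weights carry small random errors. In each layer, the weight of each token is multiplied by an independent random factor within $\sigma$ of one, and all other arithmetic is exact. We prove that counting to $L$ with $D$ layers requires attention width $1+\sigma^2L^{1/(2^D-1)}$, and that this width suffices, both up to powers of $\log L$. The lower bound allows arbitrary real parameters, feed-forward maps, positional encodings and placements of layer normalization, and it needs no causal mask. It also holds for parity and majority. Every architecture therefore has a finite counting range that no parameter norm can extend, and each added layer roughly squares that range. At constant depth, constant noise and subpolynomial width, a chain of thought must have nearly linear length. The proof shows that the expected output of any noisy transformer is uniformly close to a polynomial of sublinear degree. The same argument gives a superlinear lower bound, with the optimal exponent, on the number of neurons in a constant-depth network that computes parity under dropout.
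\end{abstract}

\section{Introduction}

A transformer that counts must separate representations that move closer together as the input grows. \citet{shaffy2026} measure the cost of doing so in one attention head. They show that a regression read-out needs parameter norms polynomial in the maximum length $L$, with an exponent set by the placement of layer normalization (LN). One placement, bare pre-LN, has a finite cap beyond which no norm suffices. They propose that limits of this kind also affect larger models, and leave this as a hypothesis.

A deep model has many ways to avoid the obstacles of one head. Feed-forward sublayers can straighten a curved representation, normalization can magnify a small gap, and later layers can combine partial counts. In exact arithmetic there is no cap at all, since one uniform head computes the fraction of marked tokens. What remains is the question of how much imprecision a deep model can absorb.

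We answer this question for random errors in the attention weights. Let $D$ be the depth, $W$ the total width of the attention heads in a layer, and $\sigma$ the relative size of the errors. The paper makes four contributions.

\begin{itemize}
\item We prove that the width needed to count to $L$ is
\[
\Wmin=\widetilde\Theta\bigl(1+\sigma^2L^{1/(2^D-1)}\bigr),
\]
where the tilde hides powers of $\log L$ and the constants are absolute. The lower bound holds for encoders and decoders at every parameter norm. The matching construction works with no LN, pre-LN and post-LN.

\item We derive the lower bound from a statement about all tasks. On $N$ positions, the expected output of a noisy transformer is uniformly close to a polynomial of degree $\widetilde O\bigl((NW/\sigma^2)^{1-2^{-D}}\bigr)$. Hence the width bound also applies to parity and majority.

\item We bound the help that extra tokens can give. At fixed $D$ and $\sigma$ and width $L^{o(1)}$, counting needs a padded input of length $L^{1+1/(2^D-1)-o(1)}$, or, without padding, a chain of thought of length $L^{1-o(1)}$.

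\item We apply the method to ordinary feed-forward networks with dropout. At a constant dropout rate and polylogarithmic precision, parity of $L$ bits takes $\widetilde\Theta(L^{1+1/(2^D-1)})$ neurons per layer, when arbitrary activation functions are allowed.
\end{itemize}

Under this noise, then, the placement of normalization does not affect the exponent of the counting range. The range is governed by the depth and by the ratio $W/\sigma^2$.

\section{Related work}

Counting in shallow transformers has been studied through the embedding dimension \citep{yehudai2024}, the interplay of attention with the feed-forward sublayer \citep{behrens2025}, and the parameter norms \citep{shaffy2026}. For deep softmax models, \citet{hahn2020} and \citet{hahnrofin2024} bound the influence of one input symbol, and \citet{barbero2024} relate counting errors to the collapse of nearby representations in floating point. These estimates depend on the weights or on the magnification supplied by LN, so they do not constrain a model whose norms may grow freely with $L$. Without noise, a constant number of layers computes parity \citep{chiang2022,kozachinskiy2026}.

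Unconditional lower bounds for several layers usually rely on a causal mask or on a discrete attention rule. \citet{chen2025} treat decoders of bounded precision, and \citet{yang2025} prove a depth hierarchy for masked models of fixed precision. Unique hard attention \citep{hahn2020} and constant-precision arithmetic with rounding after every addition \citep{li2024} exclude parity at constant depth. \citet{chakrabarti2026} prove a sharp precision threshold for one layer. They note that the decoder argument does not extend to encoders, and ask how depth, heads, dimension and precision are related in deeper models. Theorem~\ref{thm:main} gives such a relation for counting, with precision modelled by random errors.

The closest work in technique is by \citet{bun2019}, who build on \citet{sherstov2018}. They show that linear-size AND/OR circuits of depth $D$ have approximate degree $\widetilde O(N^{1-2^{-D}})$, because one layer changes the degree from $k$ to about $\sqrt{Nk}$. We take this recursion from them. Their proof expands products of gates into conjunctions, and they ask for extensions to other gates. Our main step is to prove the recursion for arbitrary functions of noisy weighted sums. The reduction of linear tests to product tests by Fourier analysis appears in \citet{gopalan2015}. The use of noise to tame product tests appears in \citet{haramaty2018}, in the setting of bounded independence. We need pointwise approximation, and obtain it by a different argument.

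For noiseless threshold circuits of depth $D$, parity needs $L^{1+2^{-\Theta(D)}}$ wires \citep{paturisaks1994,ips1997}, but only $O(L)$ gates. Superlinear gate lower bounds are known for small depths \citep{kane2016}. Our construction uses trees with rapidly growing fan-in, as do the circuits of \citet{beame1992} and \citet{paturisaks1994}. \citet{zhou2021} bound the size of noisy binary networks by information contraction. An overhead of $\log\log L$ also arises in the noisy broadcast model \citep{goyal2008}, where receivers have independent noise and see each message separately.

We have found no bound in the literature that determines the cost of counting at every depth while leaving the mask, the weights and the precision of the hidden states unrestricted. The noise assumption is what makes this possible, and we describe it next.

\section{Problem setup}
\label{sec:setup}

We use the task of \citet{shaffy2026}. The input is a string of at most $L$ spaces and letters followed by a boundary symbol, and the target is the number $n$ of spaces. We identify spaces with $1$ and letters with $0$. Throughout, $L\ge4$ and $0<\sigma\le1/2$.

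\paragraph{Model.}
Each position $i$ holds a real state vector $h_i$, which initially depends on $i$ and on the symbol at $i$. In a layer with $H$ heads, head $a$ has scores $s_{aij}(h_i,h_j)\in[-\infty,\infty)$ and values $v_{aj}(h_j)\in\R^{d_a}$. The layer computes
\begin{equation}
o_{ai}=\frac{\sum_j\eta_{aij}\,e^{s_{aij}}\,v_{aj}}{\sum_j\eta_{aij}\,e^{s_{aij}}},
\qquad
h_i'=\Phi_i(h_i,o_{1i},\ldots,o_{Hi}).
\label{eq:layer}
\end{equation}
The factors $\eta_{aij}$ are the errors, and setting them to one gives exact softmax attention. The maps $s$, $v$ and $\Phi$ are arbitrary and may differ between layers. They therefore cover masks, positional encodings, residual connections, feed-forward sublayers of any size, and any placement of LN. The prediction is an arbitrary function of the final state of the boundary symbol.

The \emph{attention width} $W$ is the largest value of $\sum_a(d_a+1)$ over the layers. A standard transformer of model dimension $d$ has $W=d+H\le2d$.

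\paragraph{Noise and width.}
The factors are independent of the input. We use two assumptions on them.
\begin{itemize}
\item In a \emph{$\sigma$-perturbation}, each factor lies in $[1-\sigma,1+\sigma]$ and has mean one. For each fixed layer, head and query $i$, the factors are independent over $j$. Nothing else is assumed about their joint law.
\item In \emph{token noise of level $\sigma$}, we have $\eta_{aij}=\eta_j$. These factors are independent and identically distributed over positions and layers. Their law is supported on $(0,\infty)$, has mean at most $2$, and has a density bounded by $1/\sigma$.
\end{itemize}
Token noise that is uniform on $[1-\sigma,1+\sigma]$ satisfies both. Adding a Gaussian of standard deviation $\sigma$ to the score of each key is also token noise of level $\sigma$.

A model \emph{counts to $L$} if, on every input, it predicts $n$ with probability at least $2/3$. Its parameters may depend on $L$ and $\sigma$. Let $\Wmin(L,D,\sigma)$ be the least attention width of a model with at most $D$ layers that counts to $L$ under every $\sigma$-perturbation. The \emph{cap} $\Lcap(D,W,\sigma)$ is the supremum of the lengths with $\Wmin\le W$.

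\paragraph{Why random errors.}
The assumptions on one row of a $\sigma$-perturbation are those used in the probabilistic analysis of rounding errors \citep{higham2019}. They favour the model, since errors tend to cancel and a sum of $L$ terms is off by about $\sigma\sqrt L$ rather than $\sigma L$. We do not assume independence between rows, because an error attached to a token, or made in the same way for equal queries, is shared by many rows. Our lower bounds use only token noise, and our construction tolerates every $\sigma$-perturbation. The rates are therefore the same if $\Wmin$ is defined by uniform token noise alone.

\section{Counting in one forward pass}

\subsection{A finite cap at every depth}

The main text states the theorems and explains the mechanisms. The appendices contain complete proofs.

\begin{theorem}[Counting at depth $D$]
\label{thm:main}
Let $D\ge1$ and $R=\sigma^2L^{1/(2^D-1)}$.
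\begin{enumerate}
\item[(a)] \textbf{Lower bound.} Every transformer with at most $D$ layers that counts to $L$ under token noise of level $\sigma$ has
\[
W=\Omega\bigl(R/\log^3L\bigr).
\]
The same holds if it only has to predict $n\bmod2$, or whether $n>L/2$, on inputs with exactly $L$ content symbols.

\item[(b)] \textbf{Construction.} Some transformer with at most $D$ layers, whose attention width and model dimension are
\[
O\bigl(R\log^2L+\log L\bigr),
\]
counts to $L$ with probability at least $1-1/L$ under every $\sigma$-perturbation. It uses additive positional embeddings, dot-product scores, ReLU feed-forward sublayers and a rounded linear read-out. It can be built with or without a causal mask, and with no LN, pre-LN or post-LN.
\end{enumerate}
The constants are absolute. The feed-forward width and the parameter norms are unrestricted in both parts.
\end{theorem}

\paragraph{Why a layer squares the range.}
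Suppose the input has been counted in blocks of length $m$, and the binary digits of each block count are stored at $m$ positions. A head that sums one digit over $q$ blocks adds $qm$ noisy terms, so its error is about $\sigma\sqrt{qm}$. Changing that digit in one block changes the sum by $m$. The sum can therefore be rounded correctly for $q$ up to about $m/\sigma^2$. A layer has room for about $W$ such heads, so it increases the block length from $m$ to about $Wm^2/\sigma^2$. Starting from $m=1$ gives $(W/\sigma^2)^{2^D-1}$ after $D$ layers. Part (a) says that, up to logarithms, no other use of the layers does better.

\subsection{The lower bound: noisy attention has low degree}

For a network on $N$ positions, put
\begin{equation}
A=C_*\,\frac{W}{\sigma^2}\,\log^3\frac{2NWD}{\sigma},
\label{eq:A}
\end{equation}
where $C_*$ is a sufficiently large absolute constant.

\begin{theorem}[Approximate degree]
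\label{thm:degree}
Consider a transformer of depth $D$ and attention width $W$ on $N$ positions, under token noise of level $\sigma$. Suppose each initial state depends on at most one bit of $x\in\{0,1\}^L$. Let $k\ge1$, and let $F$ be a $[-1,1]$-valued function of the final states at a fixed set of at most $k$ positions. Then some real polynomial $P$ satisfies
\[
\deg P\le(AN)^{1-2^{-D}}k^{2^{-D}},
\qquad
\max_x\bigl|\E[F\mid x]-P(x)\bigr|\le e^{-k}/10 .
\]
If each of at most $H$ heads draws its own token noise, the same holds with $HA$ in place of $A$.
\end{theorem}

A polynomial of degree below $L$ is uncorrelated with parity, which gives Theorem~\ref{thm:main}(a). It also shows that accuracy falls quickly past the cap. With $N=L+1$ and a uniformly random input, the parity of the count is predicted with probability at most $1/2+e^{-k}$ whenever $1\le k<L/(2A)^{2^D-1}$.

\paragraph{From a layer to products.}
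Fix the states of $k$ positions. Their next states depend on the rest of the sequence only through a sum $\sum_j\eta_ju_j$, where $u_j\in\R^{kW}$ is a function of $h_j$. Fourier inversion writes the expectation of any test of this sum as a combination of products $\prod_j\varphi(\xi\cdot u_j)$, where $\varphi$ is the characteristic function of the noise. The vectors $u_j$ can differ in size by arbitrary factors. We choose a basis from among them, which bounds the coefficients of the combination independently of those sizes. This is why the parameter norms do not appear.

\paragraph{The disc.}
Without noise, each factor lies on the unit circle, and the product can be the parity function. With noise, each factor lies in a smaller disc that touches the circle only at $1$. A factor that turns by an angle $t$ then loses a fraction of order $\sigma^2t^2$ of its modulus. So the product is either negligible or has total phase of order $\sqrt N/\sigma$. We show that it has an $e^{-\tau}$-approximation of degree about $\sqrt{N\tau}/\sigma$. Taking $\tau$ of order $kW$, one layer changes the degree from $k$ to $\sqrt{ANk}$.

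\subsection{Depth, width and precision, compared}

\begin{table}[ht]
\centering
\caption{Three readings of Theorem~\ref{thm:main} at fixed depth. Widths and caps omit logarithmic factors. The cap assumes that $W$ is at least a large multiple of $\log(1/\sigma)$. The last column is for width $\Theta(\log^2L)$ and omits terms of order $\log\log L$.}
\label{tab:rates}
\begin{tabular}{llll}
\toprule
Depth & Width $\Wmin$ & Cap $\Lcap$ & Bits needed, $\log_2(1/\sigma)$\\
\midrule
$1$ & $1+\sigma^2L$ & $W/\sigma^2$ & $(\log_2L)/2$\\
$2$ & $1+\sigma^2L^{1/3}$ & $(W/\sigma^2)^3$ & $(\log_2L)/6$\\
$3$ & $1+\sigma^2L^{1/7}$ & $(W/\sigma^2)^7$ & $(\log_2L)/14$\\
$D$ & $1+\sigma^2L^{1/(2^D-1)}$ & $(W/\sigma^2)^{2^D-1}$ & $(\log_2L)/(2^{D+1}-2)$\\
\bottomrule
\end{tabular}
\end{table}

In Table~\ref{tab:rates}, one bit of precision is worth a factor of four in width, and one layer roughly halves the number of bits needed. At constant noise and width $\Theta(\log^2L)$, the required depth is $(1+o(1))\log_2\log L$, and no larger power of $\log L$ in the width changes this. The theorem also separates consecutive depths. For $D\ge2$ and $\sigma=L^{-1/(2^{D+1}-2)}$, a model with $D$ layers counts at width $O(\log^2L)$, while $D-1$ layers need width polynomial in $L$.

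\section{Counting with extra tokens}

A model may be given filler tokens or repeated copies of its input, or it may write a chain of thought. For the last case we consider a causal model that samples each new token from a distribution determined by the last final state. The noise factors of a position are drawn once per layer and kept with its cache entry. The answer may be any function of the generated string, which includes a count written digit by digit.

\begin{theorem}[Padding and chain of thought]
\label{thm:extra}
Suppose a transformer of depth $D$ and attention width $W$ counts the spaces among $L$ symbols under token noise of level $\sigma$.
\begin{enumerate}
\item[(a)] \textbf{Padding.} If it makes one forward pass over $N$ positions, each depending on at most one input symbol, then $N\ge L^{1+1/(2^D-1)}/A$.
\item[(b)] \textbf{Chain of thought.} If it reads the unpadded input and generates $T$ tokens from a vocabulary $\mathcal V$, then
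\[
T\ge\frac{L}{(2A)^{2^D-1}\log(e|\mathcal V|)},
\]
where $A$ is evaluated at $N=2L$.
\end{enumerate}
\end{theorem}

At fixed depth and up to logarithms, each generated token thus extends the range by at most the cap of one forward pass. When $W/\sigma^2$ and $\log|\mathcal V|$ are $L^{o(1)}$, counting takes $L^{1-o(1)}$ steps, which is nearly as many as enumerating the input.

\section{Counting with dropout}

The proof uses only that a layer reads noisy weighted sums, so it also applies to feed-forward networks with dropout \citep{srivastava2014}. Consider a layered network with at most $D$ weight layers and at most $N$ units per layer. Each input unit holds one of the $L$ input bits, with copies allowed. Every other unit applies an arbitrary function to a weighted sum of the previous layer. Every unit except the output is dropped independently with probability $\rho\in(0,1/2]$. The network has \emph{precision $p\ge1$} if every product of a weight and an activation is an integer of absolute value at most $2^p$.

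\begin{theorem}[Dropout networks]
\label{thm:dropout}
If such a network computes parity or majority with probability at least $2/3$ on every input, then
\[
N=\Omega\!\left(\frac{\rho\,L^{1+1/(2^D-1)}}{(p+\log(L/\rho))^3}\right).
\]
For parity, $N=O(L^{1+1/(2^D-1)}\log L)$ suffices, with weights and activations in $\{0,1\}$.
\end{theorem}

The theorem counts units and leaves the number of wires free. Without dropout, one threshold unit above the inputs computes majority. At constant depth and rate, making this computation reliable therefore costs a polynomial factor in size.

\section{Conclusion}

We determined the width that a transformer of any depth needs in order to count under random errors in its attention weights. The counting range is $(W/\sigma^2)^{2^D-1}$ up to logarithmic factors. It is attained by storing partial counts redundantly and merging more of them in each layer. It cannot be exceeded because a noisy layer raises the approximate degree only to its geometric mean with $AN$.

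\paragraph{Implications for length generalization.}
Under token noise, the finite cap that \citet{shaffy2026} find for bare pre-LN becomes a property of every architecture. Theorem~\ref{thm:main} also says something about exact models. Suppose a noiseless model predicts $n$ within $1/4$, and that for every $\sigma$, factors in $[1-\sigma,1+\sigma]$ move its prediction by at most $\Lambda\sigma$, with $\Lambda\ge1$. Taking $\sigma=1/(5\Lambda)$ gives
\[
\Lambda^2W=\Omega\bigl(L^{1/(2^D-1)}/\log^3L\bigr).
\]
So at any fixed depth and width, a counting model must magnify errors by a factor polynomial in $L$.

\paragraph{Limitations.}
The lower bound needs errors that are shared between queries. If the factors are instead independent and uniform for every head and pair of positions, two unmasked layers of constant width can count inputs of any given length. Uniform heads give each position independent unbiased estimates of $n$ with variance $O(\sigma^2L)$, and the second layer averages them. The theorems also do not cover deterministic rounding or noise added to the key vectors. The width bound is informative only for $D$ up to about $\log_2\log L$, so it does not by itself explain the errors of very deep trained models. We do not determine the optimal additive error of approximate counting beyond the cap.

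\appendix

\section{Conventions and scope}
\label{app:scope}

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive absolute constants that may change between uses. All maps are Borel measurable and defined everywhere; where a division is undefined, we assign any fixed value.

\paragraph{Sum networks.}
We prove the lower bounds for layers of the form
\begin{equation}
h_i'=\Phi_i\Bigl(h_i,\ \sum_{j=1}^N\sum_{a=1}^G\eta_{ja}K_{ija}(h_i,h_j)\Bigr),
\qquad K_{ija}(h_i,h_j)\in\R^W,
\label{eq:sum}
\end{equation}
where $1\le G\le W$ and the factors are independent and identically distributed over $j$, $a$ and the layers. Under token noise, \eqref{eq:layer} has this form with $G=1$. The vector $K$ lists $e^s(v,1)$ for all heads, and $\Phi_i$ performs the divisions. Separate noise for each head is the case $G=H$.

\paragraph{Degree.}
A bounded complex function on a product space $X^N$ has \emph{degree at most $k$} if it is a finite sum of bounded functions that each depend on at most $k$ coordinates. We allow real $k$. The degree of a product is at most the sum of the degrees. Replacing each coordinate by a function of one coordinate of another product space does not raise the degree. On $\{0,1\}^L$ this is the usual degree of a multilinear polynomial.

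\begin{lemma}[Properties of degree]
\label{lem:degree}
Let $P$ be a bounded function on $X^N$.
\begin{enumerate}
\item[(a)] If $P$ has degree at most $k$, then $P=\sum_{|S|\le k}P_S$, where $P_S$ depends only on the coordinates in $S$ and $\sum_S\|P_S\|_\infty\le(3N)^k\|P\|_\infty$.
\item[(b)] If $P$ is an absolutely convergent integral of functions of degree at most $k$, then $P$ has degree at most $k$.
\item[(c)] If $P$ has degree at most $k$ for every fixed value of the coordinates in a set $I$, then $P$ has degree at most $k+|I|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a point of $X$, and let $h^U$ be $h$ with the coordinates outside $U$ replaced by that point. Put
\[
P_S(h)=\sum_{U\subseteq S}(-1)^{|S\setminus U|}P(h^U).
\]
Inclusion--exclusion gives $P=\sum_SP_S$, and $\|P_S\|_\infty\le2^{|S|}\|P\|_\infty$. If $P$ does not depend on some coordinate in $S$, the terms of $P_S$ cancel in pairs. Hence $P$ has degree at most $k$ exactly when $P_S=0$ for all $|S|>k$. This condition passes to integrals, which proves (b). Part (a) follows from $\sum_{s\le k}(2N)^s\le(3N)^k$. For (c), expand in the coordinates outside $I$ and treat those in $I$ as parameters.
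\end{proof}

\paragraph{Cited results.}
Besides Hoeffding's inequality and Plancherel's theorem, we use three published results.
\begin{enumerate}
\item[(F1)] For $0<\delta\le1/3$, some multilinear polynomial of degree $O(\sqrt{M\log(1/\delta)})$ is within $\delta$ of $y_1\cdots y_M$ on $\{0,1\}^M$ \citep{bcwz1999}. By multilinearity, the same error bound holds on $[0,1]^M$.
\item[(F2)] Every real polynomial within $2/5$ of the $\{0,1\}$-valued majority function on $\{0,1\}^L$ has degree $\Omega(L)$ \citep{paturi1992}. The original error is $1/3$; composing with a fixed univariate polynomial reduces $2/5$ to $1/3$.
\item[(F3)] ReLU networks with one hidden layer approximate every continuous function uniformly on compact sets \citep{leshno1993}.
\end{enumerate}

\section{A product lemma}
\label{app:product}

We start with one exponential. For real $\zeta$, bounds of this kind are classical \citep[see][]{sachdeva2014}.

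\begin{lemma}[Damped oscillation]
\label{lem:exp}
Let $\operatorname{Re}\zeta>0$, $V\ge4M|\zeta|^2/\operatorname{Re}\zeta$ and $\tau\ge\max\{1,\frac12\log(V+1)\}$. Some polynomial of degree at most $\lceil2\sqrt{\tau(V+\tau)}\,\rceil$ is within $e^{-2\tau}$ of $e^{-\zeta s}$ for all $s\in[0,M]$.
\end{lemma}

\begin{proof}
The function $f(\theta)=\exp(-\zeta M\sin^2\theta)$ is entire, even and $\pi$-periodic. Write $\zeta=a+\ii b$ and $\sin\theta=p+\ii q$. Maximizing over $p$ gives
\[
-\operatorname{Re}\bigl(\zeta(p+\ii q)^2\bigr)=-ap^2+2bpq+aq^2\le|\zeta|^2q^2/a .
\]
If $|\operatorname{Im}\theta|=y\le1$, then $|q|\le\sinh y\le2y$, so $|f(\theta)|\le e^{Vy^2}$. Shifting the contour shows that the Fourier coefficient of $e^{2\ii m\theta}$ has modulus at most $e^{Vy^2-2|m|y}$. The coefficients with $|m|>k$ therefore have total modulus at most
\[
\frac{2e^{Vy^2-2ky}}{e^{2y}-1}\le\frac{e^{Vy^2-2ky}}{y}.
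\]
Take $y=\sqrt{\tau/(V+\tau)}$ and $k=\lceil2\tau/y\rceil$. Then $Vy^2\le\tau$, $2ky\ge4\tau$ and $1/y\le\sqrt{V+1}\le e^\tau$, so this total is at most $e^{-2\tau}$. The truncated series is even, so it is a polynomial of degree at most $k$ in $\cos2\theta=1-2s/M$, where $s=M\sin^2\theta$.
\end{proof}

For $0<\kappa\le1$, define the disc
\[
Z_\kappa=\{z\in\mathbb C:\ \kappa|1-z|^2\le1-|z|^2\}.
\]
It contains $0$ and $1$.

\begin{lemma}[Products in a disc]
\label{lem:product}
For $\tau\ge\log(20M/\kappa)$, the function $z_1\cdots z_M$ on $Z_\kappa^M$ is uniformly within $e^{-\tau}$ of a function of degree at most $C\sqrt{M\tau/\kappa}\,\log(2M)$.
\end{lemma}

\begin{proof}
If $\tau\ge M$, the product itself has small enough degree. Assume $\tau<M$.

\textbf{Factoring one number.}
Write $z\in Z_\kappa$ as $|z|e^{\ii\pi t}$ with $-1<t\le1$, taking $t=0$ when $z=0$. If $|t|\le1/2$, then $|1-z|\ge\sin(\pi|t|)\ge|t|$. Otherwise $\operatorname{Re}z\le0$, and $|1-z|\ge1\ge|t|$. Hence $|z|^2\le1-\kappa t^2$, and
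\begin{equation}
|z|\le e^{-\kappa t^2/2}.
\label{eq:damping}
\end{equation}

Let $J=\lceil\log_2M\rceil$ and $\mathcal S=\{\pm2^{-m}:0\le m<J\}$. For $\omega\in\mathcal S$ put $\zeta_\omega=\kappa\omega^2/4-\ii\pi\omega$. We define numbers $x_0(z)$ and $x_\omega(z)$, of which at most one is nonzero. If $|t|\le2^{-J}$, set $x_0(z)=t$. Otherwise exactly one $\omega\in\mathcal S$ has $t/\omega\in(1/2,1]$, and we set $x_\omega(z)=t/\omega$. In that case $\omega^2x_\omega(z)\le2t^2$. By \eqref{eq:damping}, the number $e^{-\zeta_\omega x_\omega(z)}$ then has the argument of $z$ and at least its modulus. In both cases,
\[
z=y(z)\,e^{\ii\pi x_0(z)}\prod_{\omega\in\mathcal S}e^{-\zeta_\omega x_\omega(z)}
\qquad\text{with }0\le y(z)\le1.
\]

\textbf{Approximating the factors.}
Put $s_0=\sum_jx_0(z_j)\in[-1,1]$ and $s_\omega=\sum_jx_\omega(z_j)\in[0,M]$. These functions have degree at most one, and
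\begin{equation}
\prod_jz_j=\Bigl(\prod_jy(z_j)\Bigr)\,e^{\ii\pi s_0}\prod_{\omega\in\mathcal S}e^{-\zeta_\omega s_\omega}.
\label{eq:factors}
\end{equation}
We approximate each of the $2J+2$ factors on the right within $e^{-2\tau}$. For the first, (F1) gives degree $O(\sqrt{M\tau})$. For the second, Taylor's theorem gives degree $O(\tau)$. For each remaining factor,
\[
\frac{|\zeta_\omega|^2}{\operatorname{Re}\zeta_\omega}=\frac{\kappa\omega^2}{4}+\frac{4\pi^2}{\kappa}\le\frac{40}{\kappa},
\]
so Lemma~\ref{lem:exp} with $V=160M/\kappa$ gives degree $O(\sqrt{M\tau/\kappa})$.

The product of the approximations has the claimed degree. Every factor in \eqref{eq:factors} has modulus at most one, so the error is at most
\[
(1+e^{-2\tau})^{2J+2}-1\le(4J+4)e^{-2\tau}\le e^{-\tau}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:degree}}
\label{app:degree}

\subsection{The characteristic function of the noise}

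\begin{lemma}
\label{lem:noise}
Suppose $\E|\eta|\le2$ and $\eta$ has a density bounded by $2/\sigma$. Then $\varphi(t)=\E e^{\ii t\eta}$ lies in $Z_\kappa$ for every real $t$, where $\kappa=10^{-6}\sigma^2$.
\end{lemma}

\begin{proof}
Let $t\ne0$, $m=\min\{1,|t|\}$ and $\varepsilon=\sigma m/80$. Then $|1-\varphi(t)|\le2m$. Let $Y$ be the difference of two independent copies of $\eta$. Its density is at most $2/\sigma$, and $\Pr(|Y|>8)\le1/2$ by Markov's inequality. The set of $y\in[-8,8]$ with $\operatorname{dist}(ty,2\pi\mathbb Z)\le\varepsilon$ is covered by at most $2+3|t|$ intervals of length $2\varepsilon/|t|$. Its measure is at most $10\varepsilon/m=\sigma/8$, so it contains $Y$ with probability at most $1/4$. Hence $\operatorname{dist}(tY,2\pi\mathbb Z)>\varepsilon$ with probability at least $1/4$, and
\[
1-|\varphi(t)|^2=\E(1-\cos tY)\ge\frac{1-\cos\varepsilon}{4}\ge\frac{\varepsilon^2}{16}\ge\kappa(2m)^2.\qedhere
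\]
\end{proof}

\subsection{Tests of a noisy sum}

\begin{proposition}
\label{prop:sum}
Let $\eta_1,\ldots,\eta_M$ be independent copies of a variable with $\E|\eta|\le2$ and density at most $1/\sigma$. Let $r\ge1$, $\tau\ge1$ and $\lambda=\log(2M/\sigma)$. For every $\psi:\R^r\to\mathbb C$ with $|\psi|\le1$, the function
\[
\Psi(u_1,\ldots,u_M)=\E\,\psi\Bigl(\sum_j\eta_ju_j\Bigr)
\]
on $(\R^r)^M$ is uniformly within $e^{-\tau}$ of a function of degree at most
\begin{equation}
C\,\frac{\lambda}{\sigma}\sqrt{M(r\lambda+\tau)}.
\label{eq:sumdegree}
\end{equation}
Here each vector $u_j$ counts as one coordinate. If $\psi$ depends measurably on a parameter, so does the approximation.
\end{proposition}

\begin{proof}
If $r>M$ or $\tau>M$, then \eqref{eq:sumdegree} exceeds $M$ and $\Psi$ itself will do. Assume $r,\tau\le M$. We first treat factors with $|\eta|\le6M$, $\E|\eta|\le2$ and density at most $2/\sigma$.

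\textbf{Choosing a basis.}
We apply Gram--Schmidt with the pivoting rule of \citet{businger1965}. Given $j_1,\ldots,j_{s-1}$, let $j_s$ maximize the distance from $u_j$ to the span of $u_{j_1},\ldots,u_{j_{s-1}}$, with ties going to the smallest index. Stop when all distances are zero. The result is a sequence $I=(j_1,\ldots,j_q)$ with $0\le q\le r$. There are at most $(2M)^r$ possible sequences.

Fix one such $I$, and write $u_I=(u_{j_1},\ldots,u_{j_q})$. The procedure returns $I$ exactly when $u_I$ is linearly independent, every $u_j$ lies in its span, and no index $j$ beats $j_s$ in the comparison at step $s$. Each of these conditions involves $u_I$ and at most one other vector. The indicator of this event is therefore a product
\begin{equation}
\chi_0(u_I)\prod_{j\notin I}\chi_j(u_I,u_j)
\label{eq:indicator}
\end{equation}
of $\{0,1\}$-valued functions.

When $\chi_0=1$, let $e_s$ be the component of $u_{j_s}$ orthogonal to the earlier pivots. Define $b(u)\in\R^q$ by $b_s(u)=\langle u,e_s\rangle/\|e_s\|^2$. The matrix with columns $b(u_{j_1}),\ldots,b(u_{j_q})$ is triangular with ones on the diagonal. On the event \eqref{eq:indicator}, every $j$ satisfies
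\[
u_j=\sum_sb_s(u_j)e_s,\qquad|b_s(u_j)|\le1,
\]
because the component of $u_j$ orthogonal to the first $s-1$ pivots is no longer than $e_s$.

\textbf{Fourier inversion.}
On the event \eqref{eq:indicator}, the random vector $Y=\sum_j\eta_jb(u_j)$ lies in the cube $[-6M^2,6M^2]^q$. Let $\psi_I(y)=\psi(\sum_sy_se_s)$ on this cube and $\psi_I=0$ outside it. Then $\Psi=\E\psi_I(Y)$ and $\|\psi_I\|_2^2\le(12M^2)^q$.

The vector $\sum_{j\in I}\eta_jb(u_j)$ is the image of $q$ independent factors under a map of determinant one. Its density $f_I$ therefore satisfies $\|f_I\|_2^2\le\|f_I\|_\infty\le(2/\sigma)^q$. The rest of $Y$ is independent of this vector, so $Y$ also has a square-integrable density. Put $\widehat\psi_I(\xi)=\int\psi_I(y)e^{-\ii\xi\cdot y}\,dy$ and
\[
\alpha_I(u_I,\xi)=\chi_0(u_I)\,\frac{\widehat\psi_I(\xi)}{(2\pi)^q}\prod_{j\in I}\varphi(\xi\cdot b(u_j)),
\qquad
z_{Ij}=\chi_j(u_I,u_j)\,\varphi(\xi\cdot b(u_j)).
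\]
When $\chi_0=0$, take $\alpha_I=0$ and $z_{Ij}=1$. Plancherel's theorem, summed over the events \eqref{eq:indicator}, gives
\begin{equation}
\Psi(u)=\sum_I\int_{\R^q}\alpha_I(u_I,\xi)\prod_{j\notin I}z_{Ij}\,d\xi
\qquad\text{for every }u.
\label{eq:fourier}
\end{equation}
The term with $q=0$ is read as $\psi(0)\prod_j\chi_j$. By Cauchy--Schwarz and Plancherel,
\[
\int|\alpha_I(u_I,\xi)|\,d\xi\le\|\psi_I\|_2\|f_I\|_2\le(5M/\sigma)^r .
\]
Thus the coefficients in \eqref{eq:fourier} have total mass at most $(10M^2/\sigma)^r$, whatever the sizes of the $u_j$.

\textbf{Replacing the products.}
By Lemma~\ref{lem:noise}, every $z_{Ij}$ lies in $Z_\kappa$ with $\kappa=10^{-6}\sigma^2$. Replace each product in \eqref{eq:fourier} by the approximation of Lemma~\ref{lem:product}, with the arguments indexed by $I$ set to one and with error parameter
\[
\tau'=\tau+1+r\log(10M^2/\sigma)+\log(20M/\kappa)=O(r\lambda+\tau).
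\]
The total error is at most $e^{-\tau-1}$. For fixed $u_I$ and $\xi$, the number $z_{Ij}$ depends only on $u_j$. Lemma~\ref{lem:degree}(b,c) shows that the new function has degree at most $r+C\sqrt{M\tau'/\kappa}\log(2M)$, which is bounded by \eqref{eq:sumdegree}. It is given by an explicit integral in which $\psi$ enters only through $\widehat\psi_I$. Measurable dependence on a parameter follows from Fubini's theorem.

\textbf{Unbounded factors.}
In the general case let $B=\{j:|\eta_j|>6M\}$. Each index belongs to $B$ with probability at most $1/(3M)$, so $\Pr(|B|\ge s)\le3^{-s}$ for every integer $s$. Take $s=\lceil\tau\rceil+1$. Condition on $B$ and on the factors indexed by $B$, where $|B|<s$. The other factors are then independent copies of $\eta$ conditioned on $|\eta|\le6M$. This law has density at most $2/\sigma$ and absolute mean at most $2$.

For fixed $u_B$, apply the bounded case to $y\mapsto\psi(y+\sum_{j\in B}\eta_ju_j)$, with the vectors indexed by $B$ replaced by zero. Letting $u_B$ vary adds at most $s$ to the degree. Now average over the conditioning, and use the zero function when $|B|\ge s$. The error is at most $e^{-\tau-1}+3^{-s}\le e^{-\tau}$. Since $\tau\le M$, the degree is still bounded by \eqref{eq:sumdegree}.
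\end{proof}

\subsection{Passing through the layers}
\label{app:layers}

We prove Theorem~\ref{thm:degree} for the sum networks \eqref{eq:sum}, with $A'=GA$ in place of $A$. The scheme of the induction follows \citet{bun2019}. If $k\ge N$, the degree bound is at least $N$ and there is nothing to prove. Assume $k<N$, and put
\[
\lambda=\log(2NWD/\sigma),\qquad\varepsilon=\frac{e^{-k}}{10D},\qquad k_D=k,\qquad k_{\ell-1}=\sqrt{A'Nk_\ell}.
\]
Then $k_\ell\ge k$ for all $\ell$, and $k_0=(A'N)^{1-2^{-D}}k^{2^{-D}}$.

For any tuple $h$ of states, let $F_\ell(h)$ be the expectation of $F$ when layers $\ell+1,\ldots,D$ are run from $h$. We construct functions $P_\ell$ of degree at most $k_\ell$ with
\[
\|P_\ell-F_\ell\|_\infty\le(D-\ell)\varepsilon.
\]
Start from $P_D=F$, and suppose $P_\ell$ is given. If $k_\ell\ge N$, take $P_{\ell-1}=F_{\ell-1}$. Otherwise, since $\|P_\ell\|_\infty\le2$, Lemma~\ref{lem:degree}(a) gives
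\[
P_\ell=\sum_{|S|\le k_\ell}P_{\ell,S},\qquad\sum_S\|P_{\ell,S}\|_\infty\le2(3N)^{k_\ell}.
\]

Let $h'$ be the random output of layer $\ell$ on input $h$. The term with $S=\emptyset$ is constant. Fix a nonempty $S$ and the states $h_S$. By \eqref{eq:sum}, $P_{\ell,S}(h')$ is a function of the single sum
\[
\sum_{j,a}\eta_{ja}u_{ja},\qquad u_{ja}=\bigl(K_{ija}(h_i,h_j)\bigr)_{i\in S}\in\R^{|S|W}.
\]
Each $u_{ja}$ depends only on $h_j$. Apply Proposition~\ref{prop:sum} with
\[
M=NG,\qquad r=|S|W,\qquad\tau=\log\bigl(2(3N)^{k_\ell}/\varepsilon\bigr)=O(k_\ell\lambda),
\]
and then let $h_S$ vary, using Lemma~\ref{lem:degree}(c). This approximates $h\mapsto\E P_{\ell,S}(h')$ within $e^{-\tau}\|P_{\ell,S}\|_\infty$ by a function of degree at most
\[
k_\ell+C\,\frac\lambda\sigma\sqrt{NGk_\ell W\lambda}\ \le\ \sqrt{A'Nk_\ell}=k_{\ell-1}.
\]
The inequality uses $k_\ell\le\sqrt{Nk_\ell}$ and fixes the constant $C_*$ in \eqref{eq:A}.

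Let $P_{\ell-1}$ be the sum of these approximations. It is within $\varepsilon$ of $\E P_\ell(h')$. The layers have independent noise, so $F_{\ell-1}(h)=\E F_\ell(h')$, and the induction step follows. Finally, substitute the initial states into $P_0$ and take the real part. Each initial state depends on at most one input bit, so the result is a polynomial of degree at most $k_0$, with error at most $D\varepsilon=e^{-k}/10$.\qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\subsection{The lower bound}
\label{app:lower}

The claim is trivial if $R\le1$ or $W>L$. Otherwise $\sigma>L^{-1/2}$, $D\le L$ and $W\le L$. Add identity layers so that the depth is exactly $D$, and restrict to inputs with exactly $L$ content symbols. Then $N=L+1\le2L$ and $A=O(W\sigma^{-2}\log^3L)$.

A prediction of $n$ gives a prediction $F\in\{-1,1\}$ of $(-1)^n$. Success probability $2/3$ means that $(-1)^n\E[F\mid x]\ge1/3$ for every $x$. The polynomial of Theorem~\ref{thm:degree} with $k=1$ then has positive correlation with $(-1)^n$ under the uniform distribution. Every monomial of degree below $L$ has correlation zero, so
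\begin{equation}
(AN)^{1-2^{-D}}\ge L.
\label{eq:parity}
\end{equation}
For majority, let $F\in\{0,1\}$ be the prediction. The polynomial is within $1/3+1/(10e)<2/5$ of majority, so (F2) gives \eqref{eq:parity} with $cL$ on the right, where $c\le1$. Since $1-2^{-D}\ge1/2$, both cases yield
\[
2A\ge c^2L^{1/(2^D-1)}.
\]
This is part (a).

\subsection{The counting procedure}

We first describe a causal model whose heads attend uniformly to chosen intervals. Number the positions $1,\ldots,N$, with $N\le L+1$, and let $x_t$ indicate a space at position $t$. Put $b=\lceil\log_2(L+1)\rceil$ and
\[
\nu=2560\,\sigma^2\log L,\qquad
g=\bigl\lceil2\nu L^{1/(2^D-1)}\bigr\rceil,\qquad
L_0=1,\qquad q_\ell=\lceil L_\ell/\nu\rceil,\qquad L_{\ell+1}=gq_\ell L_\ell .
\]
Then $L_{\ell+1}\ge(g/\nu)L_\ell^2$, so $L_\ell\ge(g/\nu)^{2^\ell-1}$. In particular, $L_\ell\ge2^\ell$ and $L_D\ge2L$. Let $D'$ be the first index with $L_{D'}\ge L+1$. Then $D'\le\min\{D,L\}$, and we use $D'$ layers.

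\textbf{The stored numbers.}
Split the positions into consecutive \emph{level-$\ell$ blocks} of length $L_\ell$, the last of which may be incomplete. Give each block a label. The level-$0$ block $\{t\}$ has label $x_t$. The first level-$(\ell+1)$ block has label zero. Every later level-$(\ell+1)$ block is labelled by the sum of the level-$\ell$ labels in the \emph{preceding} level-$(\ell+1)$ block.

Let $Y_\ell(t)$ be the sum of the labels of all level-$\ell$ blocks that start at or before $t$. Let $p_{\ell+1}(t)$ be the part of this sum that comes from the level-$(\ell+1)$ block containing $t$. The definitions give
\[
Y_\ell(t)=p_{\ell+1}(t)+Y_{\ell+1}(t).
\]
We have $Y_0(N)=n$, and $Y_{D'}(N)=0$ because there is only one block at level $D'$. Hence every label lies in $\{0,\ldots,L\}$, and
\[
n=p_1(N)+\cdots+p_{D'}(N).
\]
After layer $\ell$, position $t$ stores $t$, the $b$ binary digits of the label of its level-$\ell$ block, and the running sum $p_1(t)+\cdots+p_\ell(t)$.

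\textbf{One layer.}
Divide each level-$(\ell+1)$ block into $g$ \emph{slots}, each made of $q_\ell$ consecutive level-$\ell$ blocks. Layer $\ell+1$ has $2g$ heads. At position $t$, one head is aimed at each slot of the level-$(\ell+1)$ block of $t$, and one at each slot of the preceding block. The values are the $b$ stored digits, so
\[
W=2g(b+1)=O(R\log^2L+\log L).
\]

Fix a head, and let $U$ be the set of positions up to $t$ in its slot. This set is determined by $t$, and the head is ignored if it is empty. Fix one digit, let $\delta_j\in\{0,1\}$ be its correct value at $j$, and put $S=\sum_{j\in U}\delta_j$. Multiplying the head output by $|U|$ gives an estimate $\widehat S$. Since all factors are at least $1/2$,
\[
|\widehat S-S|=\frac{|U|}{\sum_{j\in U}\eta_j}\,\Bigl|\sum_{j\in U}(\eta_j-1)\Bigl(\delta_j-\frac S{|U|}\Bigr)\Bigr|
\le2\,\Bigl|\sum_{j\in U}(\eta_j-1)\Bigl(\delta_j-\frac S{|U|}\Bigr)\Bigr|,
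\]
where $\eta_j$ denotes the factors in this attention row. If $q_\ell=1$, the digit is constant on $U$ and the estimate is exact. Otherwise $q_\ell\le2L_\ell/\nu$. The last sum has at most $q_\ell L_\ell$ independent centered terms in $[-\sigma,\sigma]$, so Hoeffding's inequality gives
\begin{equation}
\Pr\bigl(|\widehat S-S|>L_\ell/4\bigr)\le2\exp\Bigl(-\frac{L_\ell}{128\,\sigma^2q_\ell}\Bigr)\le2L^{-10}.
\label{eq:hoeffding}
\end{equation}

Position $t$ knows the contribution of its own level-$\ell$ block to $S$. Every other level-$\ell$ block that meets $U$ lies wholly in $U$, and contributes $L_\ell$ times its digit. Subtracting the known contribution, dividing by $L_\ell$ and rounding therefore recovers the sum of this digit over the other blocks, unless the event in \eqref{eq:hoeffding} occurs. Combining digits and slots, and including its own label, position $t$ obtains its new label and $p_{\ell+1}(t)$.

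There are at most $D'N^2b\le4L^4$ estimates. Their failure events are defined using the correct digits, which do not depend on the noise. A union bound therefore applies with no assumption on the dependence between rows or layers. The failure probability is at most $8L^{-6}\le1/L$.

\textbf{Removing the mask.}
Labels are computed only from the preceding block, which is fully visible with or without a causal mask. The last position also sees the same keys in both cases. Removing the mask can thus change only the running sums at earlier positions, and no other position reads those.

\subsection{Realization by standard blocks}

\textbf{Continuous updates.}
Replace rounding by a continuous function that agrees with it within distance $1/4$ of the integers. Extend each table indexed by integers, such as a binary digit or a function of $t$, to a bounded continuous function. Clip the running sum to $[0,L]$. The update of a position is now continuous, it has bounded range, and it agrees with the procedure above when no estimate fails.

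\textbf{Scores.}
Before layer $\ell+1$, let position $t$ also store a constant $1$, its block index $\beta_t=\lfloor(t-1)/L_{\ell+1}\rfloor$, its slot index $\gamma_t=\lfloor(t-1)/(q_\ell L_\ell)\rfloor$, and $\gamma_t^2$. For $a\in\{-g,\ldots,g-1\}$, use the dot-product score
\[
s_{atj}=\Gamma\bigl(2(g\beta_t+a)\gamma_j-\gamma_j^2\bigr).
\]
Up to a term independent of $j$, this equals $-\Gamma(\gamma_j-g\beta_t-a)^2$. As $\Gamma\to\infty$, the head concentrates on the visible slot nearest to slot $g\beta_t+a$, with equal scores inside it. The convergence is uniform over all factors in $[1/2,3/2]$.

\textbf{Normalization.}
Let $e$ list the constant $1$, the other stored numbers, $2gb$ zeros reserved for the head outputs, and one extra coordinate that makes $\|e\|$ a fixed large constant. Store each digit $\delta$ as $2\delta-1$. Use the residual vector $h=\mu(e,-e)\in\R^d$, with the constant $\mu>0$ chosen so that $\|h\|=\sqrt d$. Then $d=O(W)$. Since $h$ is centered, $\LN(h)=h$, where $\LN$ subtracts the mean and rescales to norm $\sqrt d$. At the input, the extra coordinate does not depend on $x_t$, so $h$ is the sum of a token embedding and a positional embedding.

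Queries, keys and values are linear in $h$. The attention sublayer adds its output to the reserved coordinates, with opposite signs in the two halves. The resulting vector $y$ is centered and has first coordinate $\mu$. Hence $y=\mu\,\LN(y)/\LN(y)_1$ is a continuous function of $\LN(y)$. The desired next residual vector $h'$ is a continuous function of $y$, and $y$ stays bounded. So for each placement there is a continuous map $f$ on $\R^d$ with, respectively,
\[
h'=y+f(y),\qquad h'=y+f(\LN(y)),\qquad h'=\LN\bigl(\LN(y)+f(\LN(y))\bigr).
\]
The running sum is a linear read-out of the final residual vector.

\textbf{Finite parameters.}
There are finitely many inputs, and the factors range over a compact set. By uniform continuity, some finite $\Gamma$ changes the read-out by less than $1/8$, for all inputs and factors. With this $\Gamma$ fixed, use (F3) to replace each $f$ by a ReLU network so that the read-out changes by less than a further $1/8$. When no estimate fails, the read-out is within $1/4$ of $n$. This proves part (b).\qed

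\section{Proof of Theorem~\ref{thm:extra}}

The derivation of \eqref{eq:parity} applies to any number $N$ of positions that each depend on at most one input bit. Rearranging it gives part (a).

For part (b) we may assume $1\le T\le L$. Fix a string $y\in\mathcal V^T$, and run the transformer on the input followed by $y_1,\ldots,y_{T-1}$. This uses $L+T\le2L$ positions. Let $\pi(\cdot\mid h)$ be the next-token distribution. The model is causal and each position keeps its noise factors, so the probability of generating $y$ is
\[
\E\prod_{t=1}^T\pi(y_t\mid h_{L+t}),
\]
where the $h_{L+t}$ are the final states in this run. The product depends on $T$ positions. Apply Theorem~\ref{thm:degree} to it with $k=T\log(e|\mathcal V|)$.

Add the resulting polynomials over all $y$, with signs given by the parity of the answer that $y$ encodes. The total error is at most $|\mathcal V|^Te^{-k}/10\le1/10$. As in Appendix~\ref{app:lower}, the sum has positive correlation with $(-1)^n$, so
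\[
(2AL)^{1-2^{-D}}k^{2^{-D}}\ge L.
\]
This is equivalent to $k\ge L/(2A)^{2^D-1}$.\qed

\section{Proof of Theorem~\ref{thm:dropout}}

\textbf{Necessary size.}
The network is a sum network with $W=G=1$, factors $\eta_j\in\{0,1\}$ and $\Pr(\eta_j=0)=\rho$. Set $K=0$ on any unreachable states that violate the precision bound, and take $p$ to be an integer. We need Proposition~\ref{prop:sum} for vectors $u_j\in\mathbb Z^r$ with entries at most $2^p$ in absolute value.

The sum $\sum_j\eta_ju_j$ is determined by its residue modulo $Q=2^{p+1}M+1$. Expanding $\psi$ in the characters of $(\mathbb Z/Q\mathbb Z)^r$ gives
\[
\Psi(u)=\sum_\xi\widehat\psi(\xi)\prod_j\bigl(\rho+(1-\rho)e^{2\pi\ii\,\xi\cdot u_j/Q}\bigr),
\qquad\sum_\xi|\widehat\psi(\xi)|\le Q^r .
\]
A number $z=\rho+(1-\rho)e^{\ii\theta}$ satisfies $1-|z|^2=\frac{\rho}{1-\rho}|1-z|^2$, so it lies in $Z_\rho$. Apply Lemma~\ref{lem:product} with error parameter $\tau+r\log Q+\log(20M/\rho)$. This gives the bound \eqref{eq:sumdegree} with $\sigma=\sqrt\rho$ and $\lambda=p+\log(2M/\rho)$.

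The induction of Appendix~\ref{app:layers} now applies with $A=C(p+\log(2ND/\rho))^3/\rho$. As in Appendix~\ref{app:lower}, parity and majority both require $AN\ge cL^{1+1/(2^D-1)}$. We may take $D$ to be the actual depth, since the claim is stronger for smaller $D$. If $N\le L^2$ and $D\le L$, the last inequality is the claim. If $N>L^2$, the claim is immediate. If $D>L$, it follows from $N\ge L$.

\textbf{Sufficient size.}
Put $g=\lceil L^{1/(2^D-1)}\rceil$ and $L_\ell=g^{2^\ell-1}$, so that $L_{\ell+1}=gL_\ell^2$ and $L_D\ge L$. While $L_\ell<L$, layer $\ell$ holds $r_\ell=gL_\ell\lceil40\log L\rceil$ copies of the parity of each consecutive block of $L_\ell$ input bits. This takes $\lceil L/L_\ell\rceil r_\ell=O(gL\log L)$ units. The first layer with $L_\ell\ge L$ is the single output unit.

A unit in layer $\ell+1$ adds the surviving copies for the at most $gL_\ell$ blocks inside its own block. It divides by $(1-\rho)r_\ell$, rounds, and reduces modulo two. Given correct inputs, it is correct whenever the sum differs from its mean by less than $r_\ell/4$. By Hoeffding's inequality, this fails with probability at most
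\[
2\exp\bigl(-r_\ell/(8gL_\ell)\bigr)\le2L^{-5}.
\]
All copies for one block read the same sum, so there are at most $L^2$ distinct sums. The total failure probability is below $1/3$.\qed

\end{document}
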